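# Logarithmic Annotation Regret for Additive Metrics and Precision-Recall Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many annotations it takes to evaluate a collection of systems on a given dataset. The task is to estimate $M$ additive metrics of $N$ unknown labels, each to a prescribed tolerance, from noise-free annotations and with no assumption on the labels. Our benchmark is an oracle that must be correct on all inputs but is told the label probabilities. It is charged at the least favorable probabilities that reproduce the true metrics within tolerance. Our algorithm, BOOSTSTRAT, meets the same tolerances with confidence $1-\delta$, and its multiplicative regret in *annotations* is $O(\log(M/\delta)+\log\log N)$ on every dataset. For $\epsilon\le10^{-4}$, it yields $(1+\epsilon)^2$-approximations of the entire precision functions of $k$ rankers, with regret $O(\log\frac{k\log N}{\epsilon\delta})$ against a $(1+\epsilon)$-approximate oracle. Neither monotonicity nor a minimum precision is needed. For fixed $\epsilon$ and $\delta$, neither regret bound can be improved in general. For the accuracies of binary classifiers on a large pool, we express the cost, up to the same logarithmic factor, through the regularized loss of their best ensemble.

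## 1 INTRODUCTION

Evaluating a model on a massive dataset means paying people to annotate a small part of it. How small that part can be depends on the data. Items whose labels are predictable need few annotations, and one annotation can serve many thresholds and many systems. A practitioner would like a method that finds such savings by itself, with a guarantee that no other method would have found much more.

Sabharwal and Xue (2018) took a step in this direction for precision-recall (PR) curves. Their algorithm, ADASTRAT, maintains an *envelope* of the curves that remain possible, and has regret about $\log\log N$ against an oracle that knows the shape of the curve. This regret, however, counts *queries* to the precision function, and each query is answered with a sample size set by the worst case. It does not compare the annotations spent with the annotations needed. The result also concerns a single ranking, assumes weak monotonicity, and uses a lower bound on the precision.

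We prove a regret bound in annotations, with no assumption on the labels, for any finite family of additive metrics. Such families include precision and unnormalized discounted gain at many cutoffs, and the accuracy or loss of many models on many overlapping subpopulations. The oracle may be adaptive, biased and nonlinear. Like our algorithm, it must be correct on every labeling.

The main new idea is to take the envelope in the space of *label probabilities*. Rough estimates of the metrics confine these probabilities to a polytope. We show that this polytope already determines how to predict labels and where to sample, at a cost the oracle must also pay (Theorems 1 and 2). Sampling in this way shrinks the radius of the envelope from $R$ to about $R^{3/4}$. Repeating the step gives BOOSTSTRAT, whose regret for $M$ metrics is $O(\log(M/\delta)+\log\log N)$ (Theorem 4). If the tolerances are relaxed by a factor $1+\gamma$, each round reduces to one second-order cone program, at a factor $O(\gamma^{-2})$ in annotations (Theorem 7).

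For the full precision functions of $k$ rankers that share annotations, we obtain regret $O(\log k+\log\log N)$ for fixed $\delta$ and fixed $\epsilon\le10^{-4}$. Here we output a $(1+\epsilon)^2$-approximation and the oracle a $(1+\epsilon)$-approximation (Theorem 5). A matching lower bound shows that both terms are necessary (Theorem 6).

Finally, we compute the cost of estimating the accuracies of $M$ binary classifiers to within $\epsilon\le1/12$ on $N\ge\epsilon^{-2}$ items. Up to the logarithmic factor it is $(\Phi/\epsilon)^2$, where $\Phi$ is the $\ell_1$-regularized loss of the best weighted vote of the classifiers (Theorem 8). One consequence is that evaluating three classifiers together can be almost quadratically cheaper than evaluating one of them alone.

### 1.1 RELATED WORK

Our setup is closest to those of Sabharwal and Sedghi (2017) and Sabharwal and Xue (2018). The envelope and the comparison with a shape-aware oracle come from the latter. Their algorithms may fail on non-monotone data, whereas our oracle may not. We therefore make no claim about savings that are possible only under a monotonicity promise.

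The estimators we use are classical in survey sampling (Neyman, 1934; Horvitz and Thompson, 1952), as is convex allocation for several targets with known variances (Bethel, 1989). The optimality theory there concerns unbiased estimators under designs that do not depend on the labels (Godambe and Joshi, 1965; Aronow and Lopatto, 2026). Theorem 1 is a constant-factor counterpart for all adaptive algorithms and many targets.

In machine learning, sampling is usually guided by a model of the labels (Schnabel et al., 2016; Kossen et al., 2021; Zrnic and Candès, 2024; Wu et al., 2026), and the savings depend on its quality. Marchant and Rubinstein (2021) treat vector-valued measures, including PR curves. They prove asymptotic optimality among importance sampling schemes when the label model converges to the truth. For a single mean, finite-sample bounds are known with given strata (Carpentier and Munos, 2011), and with learned strata when active classification converges exponentially fast (Morimoto et al., 2025). Dagum et al. (2000) and Narayanan et al. (2024) give instance-optimal rules for when to stop drawing random samples. We know of no earlier finite-sample regret bound for arbitrary families of metrics against all ways of choosing items.

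Several of our tools are borrowed. Comparing affine estimators with a hardest pair of alternatives follows Donoho (1994). The members of our envelope are multiaccurate predictors in the sense of Hébert-Johnson et al. (2018), and our minimax step resembles the one in the hard-core lemma (Impagliazzo, 1995). Reweighting unsatisfied constraints follows Clarkson (1995) and Freund and Schapire (1997). Theorem 6 adapts a familiar obstruction from noisy computation (Feige et al., 1994).

## 2 PRELIMINARIES

There are $N\ge16$ items with unknown labels $v=(v_1,\dots,v_N)$ from a finite set $\mathcal Y$. Annotating item $i$ reveals $v_i$. We are given $M$ **additive metrics**
$$g_j(x)=\sum_{i=1}^N a_{ji}(x_i),\qquad x\in\mathcal Y^N,$$
each scaled so that its tolerance is 1. After subtracting known constants, we may assume $\max_b a_{ji}(b)=-\min_b a_{ji}(b)=:h_{ji}$.

A randomized adaptive algorithm is **valid** if, on every labeling $x$, with probability at least $0.9$ it outputs $z$ with $|z_j-g_j(x)|\le1$ for all $j$. Its cost is the number of items it annotates. Throughout, $0<\delta\le0.1$, and hidden constants are absolute unless stated otherwise.

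### 2.1 THE ORACLE

A **label model** $u=(u_1,\dots,u_N)$ is a product distribution on $\mathcal Y^N$. A labeling is a special case. Convex combinations of label models are taken item by item. Let $g_j(u)=\mathbb E_{x\sim u}\,g_j(x)$ and $d(u,v)=\max_j|g_j(u)-g_j(v)|$.

**Definition 1 (Oracle Cost).** *Let $Q(u)$ be the infimum, over valid algorithms, of the expected cost when $x\sim u$. Then*
$$\mathrm{OPT}(v)=\sup\{Q(u):d(u,v)\le1\}.$$

Thus the oracle may be designed for $u$, and $u$ must agree with the true data on everything we were asked to measure. An algorithm has **regret** $G$ if, on every $v$, with probability at least $1-\delta$ it is accurate and uses at most $G\cdot(\mathrm{OPT}(v)+1)$ annotations.

On large datasets, $\mathrm{OPT}$ also bounds the cost on fixed labelings. Suppose $\sum_ih_{ji}^2\le1/(2\ln(2MN))$ for all $j$. By Hoeffding's inequality, if $d(u,v)\le1$ then $x\sim u$ has $d(x,v)\le2$ except with probability $1/N$. So every valid algorithm has expected cost at least $\mathrm{OPT}(v)-1$ on some labeling $x$ with $d(x,v)\le2$.

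Some neighborhood of $v$ is needed in Definition 1. Section 5 shows that no algorithm has logarithmic regret against an oracle that is handed every label.

### 2.2 POINT ESTIMATES: SAMPLING PLANS

A plan specifies how likely each item is to be annotated, a prediction of its contribution to each metric, and how much of that contribution to keep.

**Definition 2 (Plan).** *A plan $P$ consists of probabilities $\pi_i\in[0,1]$, predictions $c_{ji}\in[-h_{ji},h_{ji}]$, and fractions $\theta_{ji}\in[0,1]$ such that, for every $j$,*
$$s_j:=1-\sum_i(1-\theta_{ji})h_{ji}\ge0,\qquad \theta_{ji}h_{ji}\le s_j\pi_i\ \text{ whenever }\pi_i<1.\tag{1}$$
*Its cost is $|P|=\sum_i\pi_i$.*

To *execute* $P$, include each item $i$ in a set $S$ independently with probability $\pi_i$, annotate $S$, and compute
$$G_j=\sum_i\theta_{ji}c_{ji}+\sum_{i\in S}\frac{\theta_{ji}(a_{ji}(v_i)-c_{ji})}{\pi_i}.$$
Let $Z_{ji}(b)=\theta_{ji}(a_{ji}(b)-c_{ji})/(s_j\pi_i)$ if $\pi_i<1$ and $s_j\pi_i>0$, and $Z_{ji}(b)=0$ otherwise. By (1), $|Z_{ji}|\le2$ and
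$$|G_j-g_j(v)|\le(1-s_j)+s_j|D_j|,\qquad D_j=\sum_i(\mathbf 1_{i\in S}-\pi_i)Z_{ji}(v_i).\tag{2}$$
So $1-s_j$ of the tolerance is spent on bias, and $s_j$ is left for sampling error. The latter is controlled by the **load**
$$\ell_j(P,u)=\sum_i\pi_i\,\mathbb E_{b\sim u_i}Z_{ji}(b)^2,$$
which is nonnegative and affine in $u$. Finally, define
$$V(u)=\inf\{|P|:\ell_j(P,u)\le1\text{ for all }j\},\qquad W(v)=\sup\{V(u):d(u,v)\le1\}.$$

## 3 CHARACTERIZING THE COST OF AN ENVELOPE

Could an adaptive, nonlinear algorithm be much cheaper than every plan? Our first result says that it cannot. All omitted proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C_0$ such that $V(u)\le C_0Q(u)$ for all additive metrics and all label models $u$. Hence $W(v)\le C_0\mathrm{OPT}(v)$.*

The plan is read off from the probabilities with which the algorithm annotates each item. Items that it rarely visits, relative to their weight, must fit within the bias allowance. If the other items had large load, we could tilt their labels and move the metric without the algorithm noticing.

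Theorem 1 gives a plan for each known $u$, but we know only rough values of the metrics. For $z\in\mathbb R^M$ and $R\ge1$, define the **envelope**
$$E(z,R)=\{u:|g_j(u)-z_j|\le R\text{ for all }j\}.$$
A wide envelope contains label models far from $v$. The next lemma relates them to nearby ones.

**Lemma 1.** *Let $0<\lambda\le1$ and $u'=(1-\lambda)v+\lambda u$. Then $\ell_j(P,u)\le\ell_j(P,u')/\lambda$ for every plan $P$, and $V(u)\le V(u')/\lambda$.*

**Theorem 2.** *Suppose $v\in E(z,R)$, and let $\mu$ be any distribution on the metrics. There is a random plan $P$, taking finitely many values, each of cost at most $W(v)+1$, such that*
$$\mathbb E_P\sum_j\mu_j\,\ell_j(P,u)\le3R\qquad\text{for all }u\in E(z,R).\tag{3}$$

Condition (3) does not mention $v$, so an algorithm can search for the cheapest random plan that satisfies it. A load of order $R$ means an error of order $\sqrt R$, which is far below the current radius when $R$ is large.

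## 4 THE BOOSTSTRAT ALGORITHM

Theorem 2 controls only a weighted average of the loads, since different members of the envelope can make different metrics hard. BOOSTSTRAT therefore measures each load from the sample. It rejects estimates whose measured load is large, and gives those metrics more weight in the next round. The following standard self-normalized bound shows that an accepted estimate is rarely wrong, whatever the true load is.

**Lemma 2.** *Execute a plan $K$ times independently, and fix $j$. Let $D$ and $L$ be the sums over the executions of $D_j$ and of $\sum_{i\in S}Z_{ji}(v_i)^2$, respectively. For $B\ge16$ and $0<q<1$,*
$$\Pr\big[L\le B\text{ and }|D|>\sqrt B\,\ln(2e/q)\big]\le q.$$

In Algorithm 1, $K=2^{16}$. A *stage* is one pass through the while loop. The number of stages, $m$, is determined in advance by $R_0$.

> **Algorithm 1: BOOSTSTRAT**
>
> 1. Call $i$ *heavy* if $h_{ji}>1$ for some $j$. Annotate the heavy items, and let $z_j$ be their contribution to $g_j(v)$.
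> 2. Set $R\leftarrow R_0:=\max\{1,\max_j\sum_{i\text{ not heavy}}h_{ji}\}$.
> 3. **While** $R>1$:
>    - Set $q\leftarrow R^{-1/4}/64$, $T\leftarrow\lceil6\ln(4Mm/\delta)/\ln(1/q)\rceil$, and $\omega_j\leftarrow1$ for all $j$.
>    - **Repeat** for $T$ rounds:
>      - Let $\mu\propto\omega$. Among finitely supported random plans satisfying (3), choose one with least $\lceil\max|P|\rceil$. Draw $P$ from it.
>      - Execute $P$ independently $K$ times. Let $\bar G_j$ and $\hat\ell_j$ be the averages of $G_j$ and of $\sum_{i\in S}Z_{ji}(v_i)^2$.
>      - For each $j$, *accept* $\bar G_j$ if $\hat\ell_j\le3R/q$. Otherwise *reject* it and set $\omega_j\leftarrow\omega_j/q$.
>    - Set each $z_j$ to a median of its estimates accepted in this stage, if there are any.
>    - Set $R\leftarrow\max\{1,R^{3/4}/2\}$.
> 4. **Return** $z$.

**Theorem 3.** *For all additive metrics and every labeling $v$, with probability at least $1-\delta$, BOOSTSTRAT returns $z$ with $|z_j-g_j(v)|\le1$ for all $j$, and the number of annotations it uses is*
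$$O\Big((W(v)+1)\big(\log(M/\delta)+\log\log(R_0+16)\big)\Big).$$

The two logarithmic terms add because a wide envelope permits a very small $q$, so the early stages need few rounds.

### 4.1 REGRET BOUNDS

Since $R_0\le N$, Theorems 1 and 3 give our main result.

**Theorem 4.** *For every family of $M$ additive metrics, BOOSTSTRAT has regret $O(\log(M/\delta)+\log\log N)$.*

The radius 1 in Definition 1 is not special. By Lemma 1, replacing it by $\lambda<1$ increases this bound by at most a factor $1/\lambda$.

We now return to PR curves. Let labels be binary, and consider $k$ ranked lists of items, which may overlap arbitrarily. Let $Y_j(r)$ be the number of positives among the top $r$ items of list $j$, and $Y_j^u(r)$ its expectation under $u$. The precision function is $p_j(r)=Y_j(r)/r$, and recall within a list is a ratio of two such counts. A $\beta$-approximation $\tilde p_j$ satisfies $p_j/\beta\le\tilde p_j\le\beta p_j$ at every rank.

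Define $\mathrm{OPT}_{\rm PR}(v)$ as in Definition 1, with two changes. A valid algorithm must $(1+\epsilon)$-approximate all $k$ precision functions. The supremum is over $u$ with
$$|Y_j^u(r)-Y_j(r)|\le\epsilon Y_j(r)\qquad\text{for all }j,r.\tag{4}$$

**Theorem 5.** *Let $0<\epsilon\le10^{-4}$. There is an algorithm that, for any $k$ lists and any binary labeling $v$, with probability at least $1-\delta$ outputs $(1+\epsilon)^2$-approximations of all $k$ precision functions using*
$$O\Big((\mathrm{OPT}_{\rm PR}(v)+1)\log\frac{k\log N}{\epsilon\delta}\Big)$$
*annotations.*

Two obstacles separate this from Theorem 4. The tolerances $\epsilon Y_j(r)$ are unknown, and using every rank as a metric would give regret $\log N$. A preliminary phase removes both. It estimates each count to within a few percent and selects a small, data-dependent set of ranks. Its cost is also charged to the oracle.

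### 4.2 ASYMPTOTIC LOWER BOUND

*Can the regret be smaller?* In general it cannot.

**Theorem 6.** *Fix $\epsilon\le10^{-4}$ and $\delta=0.1$. Consider $k$ disjoint lists of length $n\ge k$, with $n$ sufficiently large and $N=kn$. Every algorithm that $(1+\epsilon)^2$-approximates their precision functions has regret $\Omega(\log k+\log\log N)$ against $\mathrm{OPT}_{\rm PR}$. On the same items there are $M=\Theta(k\log N)$ additive metrics for which every algorithm has regret $\Omega(\log M+\log\log N)$. The constants may depend on $\epsilon$.*

The oracle checks each scale of each list at constant expected cost. An algorithm that must discover all the scales has to get every one of them right, which costs a logarithmic factor more.

### 4.3 COMPUTING THE PLANS

Algorithm 1 optimizes over distributions of plans. With a little extra tolerance, a single plan suffices and can be found by convex programming.

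**Theorem 7.** *Let $0<\gamma\le1$. If the output tolerance in Theorem 3 is relaxed to $1+\gamma$, the plan for each round can be found by solving one second-order cone program of size polynomial in $N$, $M$ and $|\mathcal Y|$. The annotation bound grows by a factor $O(\gamma^{-2})$, with $W(v)$ still defined at tolerance 1.*

## 5 A CLOSED FORM FOR ACCURACY

Let labels be $\pm1$, and suppose we want the accuracies of classifiers $f_1,\dots,f_M:[N]\to\{\pm1\}$ to within $\epsilon$. The metrics are $g_j(x)=\sum_if_j(i)x_i/(2\epsilon N)$. For $\lambda\in\mathbb R^M$, let $F_\lambda=\sum_j\lambda_jf_j$, and define
$$\Phi=\min_\lambda\ \frac1N\sum_i\Big(\sqrt{1+F_\lambda(i)^2}-v_iF_\lambda(i)\Big)+2\epsilon\|\lambda\|_1.$$
The summand is Matsushita's loss from boosting (Nock and Nielsen, 2009), which is dual to the splitting criterion of Kearns and Mansour (1999).

**Theorem 8.** *If $\epsilon\le1/12$ and $N\ge\epsilon^{-2}$, then $\Phi^2/(36\epsilon^2)\le W(v)\le\Phi^2/\epsilon^2$. Consequently $\mathrm{OPT}(v)=\Omega(\Phi^2/\epsilon^2)$, and with probability at least $1-\delta$, BOOSTSTRAT succeeds using*
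$$O\big(\Phi^2\epsilon^{-2}(\log(M/\delta)+\log\log(1/\epsilon))\big)$$
*annotations.*

Suppose some vote with $\|\lambda\|_1=1$ classifies every item correctly with margin $\xi$. Scaling it by $B$ gives $\Phi\le1/(2B\xi)+2\epsilon B$, so $\Phi^2/\epsilon^2\le4/(\xi\epsilon)$. The algorithm need not know that such a vote exists.

For example, take three classifiers that err on disjoint thirds of the data, so that $\xi=1/3$. For fixed $\delta$, all three are evaluated with $O(\epsilon^{-1}\log\log(1/\epsilon))$ annotations. For one of them alone, $\Phi\ge\sqrt8/3$, and even the oracle needs $\Omega(\epsilon^{-2})$.

This example also explains Definition 1. An oracle given $v$ itself could compare $O(1/\epsilon)$ random labels with $v$, and annotate everything only after a mismatch. Yet every valid algorithm for one classifier pays $\Omega(\epsilon^{-2})$ on some labeling, so regret against that oracle is $\Omega(1/\epsilon)$.

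## 6 CONCLUSION

Rough values of the metrics being evaluated are enough to design a nearly optimal annotation strategy. For any additive metrics and noise-free annotations, BOOSTSTRAT comes within a logarithmic factor of the oracle of Definition 1, and this factor is unavoidable in general. With a small loss in approximation ratio, the same holds for entire precision functions of many rankers. Our constants are large, and we have not run experiments. A practical implementation and an extension to unreliable annotators remain to be developed.

## A APPENDIX: PROOFS

### A.1 Proof of Theorem 1

We prove a stronger statement, which is also used for Theorem 5. Call an output for metric $j$ *wrong* on $x$ if it is a number farther than 1 from $g_j(x)$.

**Lemma 3.** *Let $\mathcal A$ be an algorithm that, for each metric, either outputs a number or abstains. Suppose that for each $j$:*

1. *on every labeling, it is wrong with probability at most $0.1$;*
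2. *for $x\sim u$, it abstains with probability at most $0.2$.*

*Then $V(u)\le C_0\sum_i\alpha_i$, where $\alpha_i$ is the probability that $\mathcal A$ annotates $i$ when $x\sim u$.*

Let $\eta=1/2000$ and $F=\{i:\alpha_i>\eta\}$. Fix a metric and drop its index. Let $c_i$ and $\sigma_i^2$ be the mean and variance of $a_i$ under $u_i$, so $\sigma_i\le h_i$. Write $h(A)$ and $\alpha(A)$ for sums over a set $A$.

Sort $I=\{i\notin F:h_i>0\}$ by decreasing $h_i/\alpha_i$, allowing the value $\infty$. Let $A$ be the shortest initial segment with $\alpha(A)\ge\eta$, and let $\rho$ be the ratio of its last item, which is finite. If there is no such segment, set $A=I$ and $\rho=0$. Let $J=I\setminus A$. Then
$$\alpha(A)\le2\eta,\qquad\rho\,\alpha(A)\ge\rho\eta,\qquad h_i\ge\rho\alpha_i\text{ on }A,\qquad h_i\le\rho\alpha_i\text{ on }J.$$
Put $w=\sum_{i\in J}\sigma_i^2/\alpha_i$.

For a labeling $x$, obtain $x^+$ and $x^-$ by setting each label in $A$ to maximize and to minimize $a_i$, respectively. Run $\mathcal A$ on $x,x^+,x^-$ with the same randomness. If the run on $x$ avoids $A$, the three runs coincide.

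**Step 1: $h(A)\le1$.** Draw $x\sim u$. With probability at least $1-2\eta-0.2-0.1-0.1>0$, the runs coincide, do not abstain, and are wrong on neither $x^+$ nor $x^-$. Hence $2h(A)=g(x^+)-g(x^-)\le2$.

**Step 2: if $w>0$ and $\sqrt w\ge\rho$, then $h(A)+\sqrt w/16\le1$.** Let $u'$ equal $u$ outside $J$, and for $i\in J$ set
$$u_i'(b)=u_i(b)(1+t_i(b)),\qquad t_i(b)=\frac{a_i(b)-c_i}{4\alpha_i\sqrt w}.$$
Each $t_i$ has mean zero under $u_i$, and $|t_i|\le\rho/(2\sqrt w)\le1/2$. So $u'$ is a label model. Since $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$,
$$\mathrm{KL}(u_i\|u_i')\le\frac{\sigma_i^2}{16\alpha_i^2w}.$$
Consider the record consisting of $x_F$, the algorithm's randomness, and its annotations. By the chain rule, the divergence between its laws under $u$ and $u'$ is $\sum_{i\in J}\alpha_i\mathrm{KL}(u_i\|u_i')\le1/16$. By Pinsker's inequality, their total variation distance is below $0.18$.

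Let $X=\sum_{i\in J}(a_i(x_i)-c_i)$. Under $u$ it has mean 0 and variance at most $\eta w$. Under $u'$ it has mean $\sqrt w/4$ and variance at most $1.5\eta w$. Chebyshev's inequality gives
$$\Pr_u[X>\sqrt w/16]\le256\eta,\qquad\Pr_{u'}[X<3\sqrt w/16]\le384\eta.$$
Let $\mathcal E$ be the event that the run on $x$ avoids $A$ and outputs a number $z$ with
$$z-\sum_{i\in F}a_i(x_i)-\sum_{i\in J}c_i\le1-h(A)+\sqrt w/16.$$
This event is determined by the record. It holds whenever the run avoids $A$, does not abstain, is not wrong on $x^-$, and $X\le\sqrt w/16$. Thus $\Pr_u[\mathcal E]\ge0.7-258\eta>0.57$.

Suppose $h(A)+\sqrt w/16>1$. If $\mathcal E$ holds and $X\ge3\sqrt w/16$, then
$$g(x^+)-z\ge2h(A)+\sqrt w/8-1>1,$$
so the run on $x^+$ is wrong. Thus $\Pr_{u'}[\mathcal E]\le0.1+384\eta<0.3$, contradicting the total variation bound.

**Step 3: the plan.** Use the predictions $c_i$. Set $\theta_i=\rho\alpha_i/h_i$ on $A$ and $\theta_i=1$ elsewhere. Then $s=1-h(A)+\rho\alpha(A)$, and Step 1 gives $s\ge\eta\rho$. Applying Step 2 when $\sqrt w>\rho$, we get
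$$s\ge\eta\max\{\rho,\sqrt w\}.$$
Let $\pi_i=\min\{1,2\alpha_i/\eta^2\}$, which does not depend on the metric. If $\pi_i<1$, then $i\notin F$ and $\theta_ih_i\le\rho\alpha_i\le s\pi_i$. So (1) holds. The load is zero if $s=0$, and otherwise it is at most
$$\frac{\eta^2}{2s^2}\big(\rho^2\alpha(A)+w\big)\le1.$$
Doing this for every metric proves the lemma with $C_0=2/\eta^2$. A valid algorithm satisfies both hypotheses, so Theorem 1 follows. ∎

### A.2 Proofs of Lemma 1 and Theorem 2

Loads are affine and nonnegative, so $\ell_j(P,u')\ge\lambda\ell_j(P,u)$. Replacing each $\pi_i$ by $\min\{1,\pi_i/\lambda\}$ preserves (1), multiplies the cost by at most $1/\lambda$, and multiplies each load by at most $\lambda$. This proves Lemma 1.

For Theorem 2, let $u\in E=E(z,R)$. Then $d(u,v)\le2R$, so taking $\lambda=1/(2R)$ gives $d(u',v)\le1$. Hence some plan of cost at most $W(v)+1$ has all loads at most 1 at $u'$. By Lemma 1, its loads at $u$ are at most $2R$.

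It follows that the relatively open sets $\{u\in E:\sum_j\mu_j\ell_j(P,u)<3R\}$, indexed by plans of cost at most $W(v)+1$, cover the compact polytope $E$. Take a finite subcover. In the game where one player picks one of these finitely many plans and the other picks $u\in E$, the payoff $\sum_j\mu_j\ell_j(P,u)$ is affine in $u$. Every $u$ has a reply with payoff below $3R$. The minimax theorem gives a distribution on these plans satisfying (3). ∎

### A.3 Proofs of Lemma 2 and Theorem 3

Let $\lambda=\pm B^{-1/2}$ and $Z_i=Z_{ji}(v_i)$, so that $|\lambda Z_i|\le1/2$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, one execution satisfies
$$\mathbb E\exp\sum_{i\in S}(\lambda Z_i-\lambda^2Z_i^2)\le\prod_i(1+\pi_i\lambda Z_i)\le\exp\Big(\lambda\sum_i\pi_iZ_i\Big).$$
By independence, $\mathbb E\exp(\lambda D-\lambda^2L)\le1$. On the event in Lemma 2, the exponent exceeds $\ln(2/q)$ for one of the two signs. Markov's inequality proves the lemma.

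**One stage.** Initially $v\in E(z,R_0)$. Suppose a stage starts with $v\in E(z,R)$, and let $R'=\max\{1,R^{3/4}/2\}$.

Given the past, (3) at $u=v$ yields $\mathbb E\sum_j\mu_j\hat\ell_j\le3R$. So the expected $\mu$-mass of the metrics rejected in a round is at most $q$. The total weight therefore at most doubles in expectation, and ends with expectation at most $M2^T$. A metric rejected at least $T/3$ times has weight at least $q^{-T/3}$. Such a metric exists with probability at most $M2^Tq^{T/3}$.

Next apply Lemma 2 with $B=3RK/q$. Since $q\le1/64$, we have $\ln(2e/q)\le q^{-1/2}$, and so
$$\frac{\sqrt B\ln(2e/q)}K\le\frac1q\sqrt{\frac{3R}K}=\frac{\sqrt3}4R^{3/4}\le R'.$$
Inequality (2) also holds for averages over executions, and $0\le s_j\le1$. Thus in each round, given the past, metric $j$ accepts an estimate with error above $R'$ with probability at most $q$. By a union bound over metrics and sets of rounds, some metric does so at least $T/3$ times with probability at most $M2^Tq^{T/3}$.

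Outside these two events, a strict majority of each metric's accepted estimates have error at most $R'$, and so does their median. Since $2q^{1/3}\le q^{1/6}$, the stage fails with probability at most $2Mq^{T/6}\le\delta/(2m)$. All stages succeed with probability at least $1-\delta/2$, and the final radius is 1.

**Number of rounds.** Every stage but the last has $R>2$, and each stage multiplies $\ln R$ by at most $3/4$. Hence $m=O(\log\log(R_0+16))$, and the sum of $1/\ln(1/q)$ over the stages is $O(1)$. The total number of rounds is
$$T^*=O(m+\log(Mm/\delta))=O(\log(M/\delta)+\log\log(R_0+16)).$$

**Number of annotations.** If $h_{ji}>1$ and $\pi_i<1$, then (1) gives $s_j\le1-h_{ji}+s_j\pi_i$, which contradicts $s_j\ge0$. So every plan annotates all heavy items, and there are at most $W(v)$ of them.

While $v$ is in the envelope, Theorem 2 shows that every chosen plan costs at most $W(v)+2$. Let $X$ count the annotations made in such rounds. Each execution uses independent indicators, so $\mathbb Ee^X\le\exp((e-1)KT^*(W(v)+2))$. Thus $X\le2KT^*(W(v)+2)+\ln(2/\delta)$ with probability at least $1-\delta/2$. ∎

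### A.4 Proof of Theorem 5

Let $\Lambda=\ln\frac{k\log_2N}{\epsilon\delta}$. For the analysis, fix a valid $(1+\epsilon)$-approximation algorithm whose expected cost on $v$ is at most $\mathrm{OPT}_{\rm PR}(v)+1$. Let $\alpha_i$ be its probability of annotating $i$ on $v$. Put $\beta_\tau=1/(6\epsilon\tau+2)$.

**Claim.** *If a prefix of a list has at most $\tau$ positives, then at most $6\epsilon\tau$ of its items have $\alpha_i<\beta_\tau$.*

Otherwise, choose $n=\lfloor3\epsilon\tau\rfloor+1$ such items with the same label, and flip them. The prefix counts of the two labelings are $Y'$ and $Y'+n$ for some $Y'\le\tau$. Since $Y'+n>(1+\epsilon)^2Y'$, no output approximates both. But the algorithm avoids the flipped items with probability above $1/2$, so with probability above $0.3$ it gives the same correct output on both. This proves the claim.

**Phase 1.** Let $\tau$ run through $N,N/2,N/4,\dots$, ending with the first value for which $12\epsilon\tau<1$. At level $\tau$ we hold a prefix $\Pi_j$ of each list, containing at most $\tau$ positives. Initially it is the whole list. Solve the linear program
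$$\min_{y\in[0,1]^N}\sum_iy_i\quad\text{subject to}\quad\sum_{i\in\Pi_j}(1-y_i)\le6\epsilon\tau\ \text{ for all }j.$$
Let $U=\{i:y_i\ge1/2\}$, and call the other items *omitted*. Each $\Pi_j$ has at most $12\epsilon\tau$ omitted items. By the claim, $|U|\le2|\{i:\alpha_i\ge\beta_\tau\}|$.

Annotate each item of $U$ independently with probability $\varphi=\min\{1,C_1\Lambda\beta_\tau\}$, where $C_1$ is a large constant. At the last level, $\varphi=1$ and no item of any $\Pi_j$ is omitted. So the final prefixes are known exactly.

At any earlier level, let $\hat Y_j(r)$ be $1/\varphi$ times the number of sampled positives in the top $r$. We require that for every $j$:

- (a) $|\hat Y_j(r)-Y_j(r)|\le\tau/100$ throughout $\Pi_j$;
- (b) among the positives of $U\cap\Pi_j$, in rank order, at most $\epsilon\tau/50$ consecutive ones are unsampled.

Omitted items contribute less than $\tau/200$ to the error in (a), so both requirements hold if $\varphi=1$. Otherwise $\varphi\epsilon\tau\ge C_1\Lambda/30$. Bernstein's maximal inequality then bounds the probability of a sampling error above $\tau/200$ by $2e^{-\Omega(\varphi\tau)}$. For (b), split these positives into consecutive blocks of size $\lceil\epsilon\tau/100\rceil$. It suffices to sample from every complete block. There are at most $100/\epsilon$ of them, and each is missed with probability at most $e^{-\varphi\epsilon\tau/100}$. For large $C_1$, both requirements hold for all lists and levels with probability at least $1-\delta/4$.

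The next prefix ends at the largest rank $r\le|\Pi_j|$, possibly 0, with $\hat Y_j(r)\le0.49\tau$. By (a), it has at most $\tau/2$ positives. The ranks of $\Pi_j$ beyond it form a *band*, on which $Y_j>0.48\tau$ and $|\hat Y_j-Y_j|\le Y_j/48$.

Cut the band into *cells*, starting a new cell at each sampled positive and at every $\lceil\epsilon\tau/50\rceil$-th omitted item. By (b), any cell $[l,r]$ satisfies
$$Y_j(r)-Y_j(l)\le\epsilon\tau/25\le\epsilon Y_j(l)/12.\tag{5}$$
By (a), $\Pi_j$ has at most $1.01\varphi\tau=O(\Lambda/\epsilon)$ sampled positives. Omitted items start at most 600 further cells. So there are $O(k\Lambda\epsilon^{-1}\log N)$ cells in total.

As long as the requirements hold, the expected sample sizes of the levels sum to at most
$$2C_1\Lambda\sum_i\ \sum_{\tau:\beta_\tau\le\alpha_i}\beta_\tau=O\Big(\Lambda\sum_i\alpha_i\Big).$$
Here we used that $1/(30\epsilon\tau)\le\beta_\tau\le1/(6\epsilon\tau)$ at every level but the last. The exponential moment argument of A.3 shows that this sampling costs $O(\Lambda(\mathrm{OPT}_{\rm PR}(v)+1))$, except with probability $\delta/4$.

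**Phase 2.** Condition on a successful Phase 1, and treat its annotated labels as constants. For each cell endpoint $r$, take the count of positives in the top $r$ as a metric, with tolerance
$$t=1.25\,\epsilon\hat Y_j(r)\in[1.2\,\epsilon Y_j(r),\ 1.28\,\epsilon Y_j(r)].$$
Run the algorithm of Theorem 7 with $\gamma=0.1$ and failure probability $\delta/2$. At each rank in a cell, use the estimated count of the cell's left endpoint. By (5), the relative error is at most $(1.1\cdot1.28+1/12)\epsilon<1.5\epsilon$. This gives a $(1+\epsilon)^2$-approximation.

Since $\log(M/\delta)+\log\log N=O(\Lambda)$, it remains to show that $W=O(\mathrm{OPT}_{\rm PR}(v)+1)$ for these metrics.

Let $u$ satisfy $d(u,v)\le1$, and extend it by $v$ on the annotated items. Then $Y_j^u$ has relative error at most $1.28\epsilon$ at cell endpoints. Counts are nondecreasing in the rank, so by (5) the relative error is at most $2\epsilon$ inside cells. It is zero on the final prefixes. Hence $u'=(u+v)/2$ satisfies (4), and some valid $(1+\epsilon)$-approximation algorithm $\mathcal A$ has expected cost at most $\mathrm{OPT}_{\rm PR}(v)+1$ under $u'$.

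We convert $\mathcal A$ into an algorithm to which Lemma 3 applies. For a metric with tolerance $t$, let $\tilde Y$ be the count reported by $\mathcal A$.

- If $\tilde Y<1/(2\epsilon)$, output the nearest integer.
- Otherwise, if $\tilde Y\le t/\epsilon$, output $\tilde Y$.
- Otherwise, abstain.

When $\mathcal A$ is correct on a labeling with count $X$, we have $|X-\tilde Y|\le\epsilon\tilde Y$. So any number output is within $t$ of $X$, and the first hypothesis of Lemma 3 holds.

For the second, let $Y$ be the count under $v$, and let $B=\max\{1.2Y,1/(2\epsilon)\}$. If $\mathcal A$ is correct and we abstain, then $X\ge B/(1+\epsilon)\ge0.99B$. Under $u'$, the mean and variance of $X$ are at most $(1+\epsilon)Y\le0.84B$. By Chebyshev's inequality,
$$\Pr[X\ge0.99B]\le38/B\le76\epsilon<0.1.$$
So we abstain with probability at most $0.2$. Lemmas 1 and 3 now give $V(u)\le2V(u')\le2C_0(\mathrm{OPT}_{\rm PR}(v)+1)$. ∎

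### A.5 Proof of Theorem 6

Constants in this proof may depend on $\epsilon$.

**The oracle.** We show that $\mathrm{OPT}_{\rm PR}(v)=O(k\log N)$ whenever all precisions under $v$ are at least $1/5$. Let $u$ satisfy (4). Its expected precisions $p_j^u$ are then at least $1/6$.

Put $\xi=\epsilon/100$ and $r_0=\lceil2\xi^{-2}\ln N\rceil$. Annotate the first $r_0$ items of each list. In each list, choose a grid of $\Theta(\log N)$ ranks from $r_0$ to $n$. Let consecutive grid ranks have ratio at most $1+\xi$, and include all powers of 10 in this range.

At each grid point, draw batches $t=1,2,\dots$ of uniform samples from the prefix, stopping when a batch mean is within $2\xi$ of $p_j^u$. Batch $t$ has size $O(t/\xi^2)$, chosen so that its mean errs by more than $\xi$ with probability at most $20^{-t}$. If all tests stop, output the exact precisions up to rank $r_0$ and $p_j^u$ beyond it. If the total number of draws reaches $N$ first, annotate everything.

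This algorithm is valid. If the true precision at some grid point differs from $p_j^u$ by more than $4\xi$, that test stops with probability at most $\sum_t20^{-t}<0.1$. Otherwise the difference is at most $6\xi$ at all ranks beyond $r_0$, because either function changes by at most $\xi$ between a rank and a neighboring grid point. As $p_j^u\ge1/6$, the output is then a $(1+\epsilon)$-approximation.

For $x\sim u$, Hoeffding's inequality shows that all grid precisions are within $\xi$ of $p_j^u$, except with probability $1/N$. On that event, each test uses $O(1)$ draws in expectation. The fallback at most doubles the number of draws. So the expected cost is $O(k\log N)$.

**An arbitrary algorithm.** In each list, consider the blocks of ranks $(10^{b-1},10^b]$ with $10^{b-1}\ge\sqrt n$ and $10^b\le n$. There are $H=\Theta(k\log N)$ blocks in total. Give each block an independent fair bit. According to that bit, make its items independently positive with probability $1/4$ or $3/4$. Make all other items positive.

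For large $n\ge k$, with probability at least $0.99$ every precision is within $0.01$ of its expectation given the bits. All precisions are then at least $1/5$. The precision at the end of a block is at most $0.335$ or at least $0.665$, according to its bit. Hence an algorithm with regret $G$, stopped after $O(GH)$ annotations, recovers all the bits with probability at least $0.89$.

Now suppose an algorithm makes at most $(H/4)\log_3H$ annotations. At least half of the blocks receive at most $\frac12\log_3H$ of them. Given the transcript, the bits are independent, and each annotation has changed the odds of its block's bit by a factor of 3. So all the bits are guessed correctly with probability at most
$$\big(1-1/(1+\sqrt H)\big)^{H/2},$$
which tends to 0. Therefore $G=\Omega(\log H)=\Omega(\log k+\log\log N)$.

For the additive statement, take the $M=\Theta(k\log N)$ grid precisions as metrics, with tolerance $4\xi$. The same oracle gives $\mathrm{OPT}(v)=O(M)$, and accurate estimates again reveal all the bits. ∎

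### A.6 Proof of Theorem 7

Run Algorithm 1 on the metrics $g_j/(1+\gamma)$. This does not enlarge the set of heavy items. It increases $R_0$ at most by including items that were previously heavy, so we annotate those as well and keep $R_0$ no larger than before. In the original units, the envelope $E$ of a stage has radius at most $2R$.

Working in the original units, minimize $\sum_i\pi_i$ over $(\pi,\kappa,\theta,e)$ subject to
$$0\le\kappa_i\le\pi_i\le1,\qquad0\le\theta_{ji}\le1-\kappa_i,\qquad|e_{ji}|\le\theta_{ji}h_{ji}\le\pi_i,$$
$$\sum_i(1-\kappa_i-\theta_{ji})h_{ji}\le1,\qquad\max_{u\in E}\sum_{j,i,b}\mu_ju_i(b)\frac{(\theta_{ji}a_{ji}(b)-e_{ji})^2}{\pi_i}\le6R,$$
where $0/0=0$. This program is convex. Bounding each quadratic-over-linear term by a new variable, and dualizing the linear maximization over $E$, gives a second-order cone program of polynomial size.

Map a plan to these variables by setting $\kappa_i=1$ and $\theta_{ji}=e_{ji}=0$ when $\pi_i=1$, and $\kappa_i=0$ and $e_{ji}=\theta_{ji}c_{ji}$ otherwise. The linear constraints follow from (1). Since $s_j\le1$, the last sum is at most $\sum_j\mu_j\ell_j(P,u)$. When $v\in E$, averaging over the random plan of Theorem 2 therefore gives a feasible point of value at most $W(v)+1$.

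Conversely, take an optimal point. Let $L=32/\gamma^2$ and $\pi_i'=\min\{1,L\pi_i\}$. If $\pi_i'=1$, set $\theta_{ji}'=1$ and $c_{ji}=0$. Otherwise $\kappa_i<1/L$, and we set $\theta_{ji}'=\theta_{ji}/(1-\kappa_i)\le2\theta_{ji}$ and $c_{ji}=e_{ji}/\theta_{ji}$. Then
$$\sum_i(1-\theta_{ji}')h_{ji}\le\frac1{1-1/L}\le1+\frac\gamma2.$$
So the tolerance left for sampling error is $s_j'\ge\gamma/2$ in the original units. When $\pi_i'<1$, we have $\theta_{ji}'h_{ji}\le2\pi_i\le s_j'\pi_i'$, so this is a plan for the rescaled metrics. On all of $E$, its weighted load is at most
$$\frac4{L(\gamma/2)^2}\cdot6R=3R.$$
It thus satisfies (3) at cost at most $L(W(v)+1)$, and the proof of Theorem 3 applies. ∎

### A.7 Proof of Theorem 8

Identify $u_i$ with its mean in $[-1,1]$. Let $\sigma_i=\sqrt{1-u_i^2}$ and $h=1/(2\epsilon N)$. The condition $d(u,v)\le1$ says that $|\frac1N\sum_if_j(i)(u_i-v_i)|\le2\epsilon$ for all $j$. It holds strictly at $u=(1-\epsilon)v$. Since $\max_{|t|\le1}(\sqrt{1-t^2}+Ft)=\sqrt{1+F^2}$, Lagrangian duality gives
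$$\Phi=\max_{d(u,v)\le1}\frac1N\sum_i\sigma_i.$$
In particular $\Phi\le1$. The choice $u=(1-2\epsilon)v$ gives $\Phi\ge\sqrt{3\epsilon}\ge6\epsilon$.

**The upper bound.** Given $u$ with $d(u,v)\le1$, take $\theta_{ji}=1$, $c_{ji}=hf_j(i)u_i$, and
$$\pi_i=\min\Big\{1,\max\Big\{h,\ h^2\sigma_i\sum_l\sigma_l\Big\}\Big\}.$$
This is a plan with $s_j=1$, and each load is $\sum_{\pi_i<1}h^2\sigma_i^2/\pi_i\le1$. Its cost is at most $1/(2\epsilon)+\Phi^2/(4\epsilon^2)\le\Phi^2/\epsilon^2$.

**The lower bound.** Let $u$ attain the maximum, and let $P$ have all loads at most 1 at $u$. If $|P|>\Phi N/3$, then $|P|\ge\Phi^2/(3\epsilon^2)$, as required.

Otherwise, fix any metric and drop its index. By (1), $\sum_i(1-\theta_i)\le2\epsilon N\le\Phi N/3$. At most $\Phi N/3$ items have $\pi_i=1$. Hence $\sum_{\pi_i<1}\theta_i\sigma_i\ge\Phi N/3$. Every nonzero term of this sum has $s\pi_i>0$, by (1). The Cauchy–Schwarz inequality gives
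$$\Big(\frac{\Phi N}3\Big)^2\le|P|\sum_{0<\pi_i<1}\frac{\theta_i^2\sigma_i^2}{\pi_i}\le\frac{|P|\,s^2}{h^2}\le\frac{|P|}{h^2}.$$
Thus $|P|\ge\Phi^2/(36\epsilon^2)$. The remaining claims follow from Theorems 1 and 3, with $R_0=1/(2\epsilon)$. ∎
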